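# Sharp Coverage Bounds for the Leave-a-Window-Out Jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract.** The leave-a-window-out (LWO) method of Jiang, Barber, Pananjady and Xie adapts the jackknife to time series. Its known coverage guarantees lose the square root of a dependence coefficient, whereas the loss for split conformal prediction is linear. Under the hypotheses of their cyclic embedding theorem, we determine the worst-case coverage of LWO exactly, for every sample size and window length. The loss is linear in the embedding coefficient.

For general stationary mixing sequences, we obtain a linear loss in two ways. One can discard a random block before running LWO, which needs only one of three earlier stability assumptions and a third of the inflation. Alternatively, one can run LWO unchanged, provided that its calibration scores are stable. For uniformly stable algorithms under geometric mixing, the loss falls from $O(\sqrt{\log n/n})$ to $O(\log n/n)$. Two counterexamples show why some such step is needed. In particular, under mixing and stability to a single block deletion alone, the coverage of LWO can drop to $1/2$.

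## 1 Introduction

A forecaster with a short time series would like to use every observation both to fit a model and to calibrate its prediction intervals. The jackknife does this, but temporal dependence can defeat it. A left-out training point has neighbors on both sides, while the test point has only a past. Jiang et al. (2026) remove this mismatch by also leaving out the $\tau$ observations that follow each calibration point. They prove that the resulting LWO method is approximately valid for stable algorithms.

Their bounds are much weaker than those known for split conformal prediction. This paper asks how much of the gap belongs to the method and how much to its analysis.

### 1.1 Using LWO for predictive inference

Let $\mathbf Z=(Z_1,\dots,Z_{n+1})$ with $Z_i=(X_i,Y_i)$, where $Y_{n+1}$ is to be predicted. Write $C^t$ for the LWO prediction set at level $1-\alpha$, with its threshold inflated by $t$. All terms used here are defined in Sections 2 and 3.1.

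Suppose that deleting a random training block moves the test score by more than $t$ with probability at most $\nu$. Theorem 1 of Jiang et al. (2026) states that

$$
\mathbb P(Y_{n+1}\in C^t)\ge 1-\alpha-\rho_\tau(\mathbf Z)-\frac{\tau+1}{n}-2\sqrt{\nu+\rho_\tau(\mathbf Z)},\tag{1}
$$

where $\rho_\tau$ is the cyclic embedding coefficient. Their Theorem 2 assumes three stability conditions and gives

$$
\mathbb P(Y_{n+1}\in C^{3t})\ge 1-\alpha-3\sqrt{\nu+\tfrac{2\tau+2}{n}+\rho'}-2\sqrt{\nu+\tfrac{\tau}{n}+\tfrac{n+\tau+1}{n}\overline\Psi_\tau}.\tag{2}
$$

Here $\overline\Psi_\tau$ is an average switch coefficient, and $\rho'\ge0$ is the embedding coefficient of a randomly masked copy of $\mathbf Z$. For stationary sequences, their Corollary 2 bounds the loss by $5\sqrt{\nu+(2\tau+2)/n+2\beta(\tau)}$.

### 1.2 A motivating example

Take a uniformly stable algorithm, so that $\nu=0$, and a stationary sequence with geometrically decaying mixing coefficients. With $\tau$ of order $\log n$, the last bound is of order $\sqrt{\log n/n}$. Split conformal prediction loses only $O(\log n/n)$ on the same data (Barber and Pananjady, 2026).

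The difference matters at realistic sample sizes. For $n=1000$, $\tau=5$ and $\beta(\tau)=0.001$, the existing bound on the loss is about $0.59$. Corollary 2 below gives $0.024$ for the same prediction set.

### 1.3 Related work

**Leave-one-out methods under stability.** For independent data, Barber et al. (2021, Theorem 5) bound the coverage loss of the inflated jackknife by $2\sqrt\nu$. Bhattacharyya et al. (2026) obtain $3\sqrt\nu$ for a corrected approximation to full conformal prediction. Steinberger and Leeb (2023) and Liang and Barber (2025) study training-conditional coverage, which we do not consider. Counting comparisons in an array of leave-two-out scores is an idea of Barber et al. (2021). Gasparin (2026) uses such a count to prove a convex-order bound for the jackknife+ under exchangeability. Our Proposition 1 belongs to this family of arguments.

**Predictive inference under dependence.** Chernozhukov et al. (2018) use cyclic and block permutations for conformal inference. Oliveira et al. (2024) analyze split conformal prediction under mixing. Barber and Pananjady (2026) introduce switch coefficients and obtain the linear rate for that method, and Zhai et al. (2026) study it under functional dependence. To our knowledge, (1) and (2) are the best available bounds for LWO.

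We take the circular picture and the masking formalism from Jiang et al. (2026). Running LWO on a randomly masked sequence is a step in their proof of (2); here we use it as a method in its own right. Our counterexamples use the standard additive form of secret sharing (see Shamir, 1979, for the notion).

## 2 General setting and methods

The data take values in a standard Borel space, and lagged observations may be included in $X_i$. We fix a real-valued score function and a symmetric algorithm $\mathcal A$ defined on all finite data sets. Both are measurable. Fix $\alpha\in(0,1)$ and an integer $0\le\tau<n$, write $[k]=\{1,\dots,k\}$, and set

$$
N=n+\tau+1,\qquad m=n-\tau,\qquad a=\lfloor\alpha n\rfloor .
$$

### 2.1 The LWO method

A dummy point $\star$ is ignored in training and has score zero. The mask $\mathrm M_{k,\ell}$ replaces those entries of a vector whose indices lie in $\{k+1,\dots,k+\ell\}$ by $\star$. For a sequence $w$ of length $n+1$ with entries $w_k=(x_k,y_k)$, possibly dummy, define

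$$
s_k(w)=\mathsf{score}\Big(y_k,\ \mathcal A\big[w_i: i\in[n]\setminus\{k,\dots,k+\tau\}\big](x_k)\Big),\qquad k\in[n+1].
$$

We call $s_1,\dots,s_n$ the calibration scores and $s_{n+1}$ the test score. Let $\widehat q$ be the $\lceil(1-\alpha)n\rceil$-th smallest calibration score of $\mathbf Z$. For $t\ge0$, the LWO set is

$$
C^t=\big\{y:\mathsf{score}\big(y,\mathcal A[Z_1,\dots,Z_n](X_{n+1})\big)\le\widehat q+t\big\}.
$$

### 2.2 The punctured LWO method

Write $\mathbf Z^{(j)}=\mathrm M_{j,\tau}(\mathbf Z)$. The punctured method has three steps.

1. Draw $J$ uniformly from $[m]$, independently of the data. Discard $Z_{J+1},\dots,Z_{J+\tau}$, keeping the time indices of the other points.
2. Compute $s_k(\mathbf Z^{(J)})$ for the $m$ remaining training indices. Let $\widehat q_\circ$ be the $\lceil(1-\alpha)m\rceil$-th smallest of these scores.
3. Fit $\widehat f_\circ$ on the $m$ remaining training points, and output
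$$C_\circ^t=\{y:\mathsf{score}(y,\widehat f_\circ(X_{n+1}))\le\widehat q_\circ+t\}.$$

This costs $\tau$ observations and no additional model fits.

### 2.3 Overview of results

1. Theorem 1 replaces (1) by the exact worst-case coverage under the same hypotheses.
2. Theorem 2 gives the punctured method a loss linear in the switch coefficient.
3. Theorem 3 improves (2) for the original method under the same hypotheses. It gives a linear loss when the calibration scores are stable.
4. Theorems 4 and 5 show that, for the original method under mixing alone, the extra stability assumptions behind (2), its inflation $3t$, and its square root cannot simply be removed.

## 3 Theoretical results

### 3.1 Preliminary setup

#### 3.1.1 Stability

**Definition 1** (Jiang et al., 2026). The pair $(\mathsf{score},\mathcal A)$ is *$(\nu,t,\ell)$-stable* on a random sequence $\mathbf Z'$ if

$$
\mathbb P\big(|s_{n+1}(\mathrm M_{L,\ell}(\mathbf Z'))-s_{n+1}(\mathbf Z')|>t\big)\le\nu ,
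$$

where $L$ is uniform on $\{1-\ell,\dots,n-\ell\}$ and independent of $\mathbf Z'$.

Let $K$ be uniform on the $N$ integers $\{-\tau,\dots,n\}$ and independent of the data. We use four conditions.

- **(S0)** $(\nu,t,\tau+1)$-stability on $\mathbf Z$.
- **(S1)** $(\nu,t,\tau)$-stability on $\mathbf Z$.
- **(S2)** $(\nu,t,\tau+1)$-stability on $\mathrm M_{K,\tau}(\mathbf Z)$.
- **(S3)** $(\nu,t,\tau)$-stability on $\mathrm M_{K,\tau+1}(\mathbf Z)$.

Bound (1) assumes (S0), and bound (2) assumes (S1)–(S3).

#### 3.1.2 Dependence coefficients

The *cyclic embedding coefficient* $\rho_\tau(\mathbf Z)$ is the infimum of $\mathrm d_{\rm TV}(\mathbf Z,\widetilde{\mathbf Z}_{1:n+1})$ over random sequences $\widetilde{\mathbf Z}$ of length $N$ whose law is invariant under rotation. Dummy entries are allowed in $\widetilde{\mathbf Z}$.

For $j\in[m]$, the *switch coefficients* and their normalized sum are

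$$
\Psi_j=\mathrm d_{\rm TV}\Big(\mathbf Z^{(j)},\ (\mathbf Z_{n+2-j:n+1},\underbrace{\star,\dots,\star}_{\tau},\mathbf Z_{1:m+1-j})\Big),\qquad \psi_\tau=\frac1N\sum_{j=1}^m\Psi_j .
$$

The quantity $\overline\Psi_\tau$ in (2) has $2\tau+1$ further nonnegative terms in the sum, so $\psi_\tau\le\overline\Psi_\tau$.

Write $\beta(A;B)$ for the total variation distance between the joint law of $(A,B)$ and the product of its marginals. As in Jiang et al. (2026), the *mixing coefficient* is

$$
\beta(\tau)=\max_{k\in[m]}\beta(\mathbf Z_{1:k};\mathbf Z_{k+\tau+1:n+1}).
$$

For a two-sided stationary process, it is at most the classical coefficient $\beta_\infty(\tau)=\beta(\mathbf Z_{\le0};\mathbf Z_{>\tau})$. If $\mathbf Z$ is stationary, both sequences in the definition of $\Psi_j$ are within $\beta(\tau)$ of the same product law. Hence, as observed by Barber and Pananjady (2026),

$$
\psi_\tau\le2\beta(\tau).\tag{3}
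$$

Finally, for $k\in[m]$, keep the block $\mathbf Z_{k+1:k+\tau}$ and redraw its two sides independently from their conditional laws given the block. Let $\beta^*(\tau)$ be the maximum over $k$ of the total variation distance between the result and $\mathbf Z$. It vanishes for Markov chains when $\tau\ge1$.

### 3.2 Guarantees when $\mathbf Z$ is approximately cyclically embeddable

Let $\Gamma:[0,\infty)\to[0,\infty)$ interpolate linearly between the values

$$
\Gamma\big(x(x+1)/2\big)=x,\qquad x=0,1,2,\dots
$$

This function is increasing and concave, and $\sqrt{2y}-1\le\Gamma(y)\le\sqrt{2y}$.

**Theorem 1.** *(a) Under (S0),*

$$
\mathbb P(Y_{n+1}\notin C^t)\le\rho_\tau(\mathbf Z)+\frac{a+\tau+1+\Gamma(nN\nu)}{N}.\tag{4}
$$

*In particular,*

$$
\mathbb P(Y_{n+1}\in C^t)\ge1-\alpha-\rho_\tau(\mathbf Z)-\frac{\tau+1}{N}-\sqrt{2\nu}.
$$

*(b) For all $n,\tau,\alpha,t$ and all $\nu,\rho\in[0,1]$, there are a symmetric algorithm and a sequence with $\rho_\tau(\mathbf Z)\le\rho$ such that (S0) holds for the absolute residual score and*

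$$
\mathbb P(Y_{n+1}\notin C^t)=\min\Big\{1,\ \rho+\frac{a+\tau+1+\Gamma(nN\nu)}{N}\Big\}.
$$

*When $\tau=\rho=0$, the sequence can be taken to be exchangeable.*

The proof is in Section 4.2. Dependence and instability thus contribute separate terms, and no better bound in these parameters exists. The case $\tau=\rho=0$ gives the exact worst case for the ordinary jackknife on exchangeable data. The asymptotically sharp constant in front of $\sqrt\nu$ is $\sqrt2$.

Proposition 2 of Jiang et al. (2026) states that $\rho_\tau(\mathbf Z)\le2\beta(\tau)+2\beta^*(\tau)+4\tau/N$ for stationary $\mathbf Z$. Substituting gives the following.

**Corollary 1.** *If $\mathbf Z$ is stationary and (S0) holds, then*

$$
\mathbb P(Y_{n+1}\in C^t)\ge1-\alpha-\sqrt{2\nu}-2\beta(\tau)-2\beta^*(\tau)-\frac{5\tau+1}{N}.
$$

Under the same hypotheses, their Corollary 1 has loss $3\sqrt{\nu+2\beta(\tau)+2\beta^*(\tau)+(5\tau+1)/n}$.

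### 3.3 Guarantees without Markov structure

#### 3.3.1 Coverage of punctured LWO

**Theorem 2.** *Under (S2) alone,*

$$
\mathbb P(Y_{n+1}\in C_\circ^t)\ge1-\alpha-\sqrt{2\nu}-\psi_\tau-\frac{3\tau+2}{N}.
$$

*If $\mathbf Z$ is stationary, $\psi_\tau$ may be replaced by $2\beta(\tau)$.*

The probability includes the draw of $J$, and the proof is in Section 4.3. For $\nu=0$, this has the same form as the split conformal guarantee of Barber and Pananjady (2026), although all but $\tau$ training points are used for fitting.

#### 3.3.2 Coverage of the original method

To analyze LWO without puncturing, we measure how often an extra gap raises a calibration score:

$$
\kappa=\frac1{nN}\sum_{j\in[m]}\ \sum_{k\in[m]\setminus\{j,\dots,j+\tau\}}\mathbb P\big(s_k(\mathbf Z^{(j)})>s_k(\mathbf Z)+t\big).
$$

This is a one-sided version of a quantity in Appendix A.2 of Jiang et al. (2026).

**Theorem 3.** *Under (S1) and (S2),*

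$$
\mathbb P(Y_{n+1}\in C^{3t})\ge1-\alpha-\nu-\sqrt{2(\nu+\kappa)}-\psi_\tau-\frac{4\tau+2}{N}.
$$

*If (S3) also holds, then $\kappa\le\nu+\psi_\tau$.*

The proof is in Section 4.4. Under (S1)–(S3), this strictly improves (2) whenever the right side of (2) is positive. Indeed, in that case $2\sqrt{\nu+\psi_\tau}\le1$ and $\nu+(2\tau+2)/n\le1$, which give

$$
\psi_\tau+\sqrt{4\nu+2\psi_\tau}\le2\sqrt{\nu+\psi_\tau}
\qquad\text{and}\qquad
\nu+\tfrac{4\tau+2}{N}<3\sqrt{\nu+\tfrac{2\tau+2}{n}}.
$$

When stability holds for every data set, $\kappa$ can be bounded directly, and then no dependence coefficient remains under the square root.

**Corollary 2.** *Suppose that deleting one point from any training set of size at least $n-2\tau$ changes every score by at most $\gamma$. If $\mathbf Z$ is stationary and $t=(\tau+1)\gamma$, then*

$$
\mathbb P(Y_{n+1}\in C^{3t})\ge1-\alpha-2\beta(\tau)-\frac{4\tau+2}{N}.
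$$

This follows from Theorem 3 and (3), since the triangle inequality gives $\nu=\kappa=0$. Ridge regression has $\gamma=O(1/n)$ under the usual boundedness assumptions (Bousquet and Elisseeff, 2002). Under geometric mixing, the inflation and the loss are then both $O(\log n/n)$.

### 3.4 Limits of what mixing can guarantee

One might hope that Corollary 1 holds without the term $\beta^*(\tau)$. It does not, even for processes that are nearly one-dependent. Both results below use the absolute residual score.

**Theorem 4.** *Fix $t_1,t_2\ge0$ and let $\tau=\tau_n\ge1$ satisfy $\tau/n\to0$. There are two-sided stationary processes with $\beta_\infty(1)\le1/n$, symmetric algorithms, and numbers $\nu_n\to0$ such that:*

- *(S0) and (S1) hold with parameters $(\nu_n,t_1)$;*
- *(S2) and (S3) hold with parameters $(\nu_n,t_2)$;*
- *for every $\alpha\in(0,1)$ and $0\le u<t_1+2t_2$, we have $\limsup_{n}\mathbb P(Y_{n+1}\in C^u)\le1/2$.*

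The proof is in Section 4.5. Taking $t_1=0$ and $t_2$ large shows that mixing and (S0) do not ensure validity for any prescribed inflation. By Theorem 1, these processes also satisfy $\liminf_n\rho_\tau(\mathbf Z)\ge1/2$, so mixing does not control cyclic embeddability. Taking $t_1=t_2=t$ shows that the factor $3$ in the inflation of (2) and Theorem 3 is optimal.

The remaining question is whether (S1)–(S3) could give the original method a loss linear in $\beta(\tau)$.

**Theorem 5.** *Let $0<\delta\le\min\{\alpha,1-\alpha\}$ and $2\le\tau+1\le\delta n/2$. There are a stationary sequence with $\beta(\tau)\le8\delta^2$ and a symmetric algorithm such that (S0)–(S3) hold with $\nu=t=0$, and yet*

$$
\mathbb P(Y_{n+1}\in C^0)\le1-\alpha-\delta+e^{-n\delta^2/2}.
$$

The proof is in Section 4.6. On this example, the original method loses about $\delta$ for large $n$. By Theorem 2, the punctured method loses at most $16\delta^2+(3\tau+2)/N$.

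## 4 Proofs of main results

For a sequence $w$ of length $n+1$, define two counts:

$$
\begin{aligned}
D(w)&=\#\{k\in[n]: w_k\ne\star,\ s_k(w)\ge s_{n+1}(w)-t\},\\
U(w)&=\#\{l\in\{-\tau,\dots,n-\tau-1\}: s_{n+1}(\mathrm M_{l,\tau+1}(w))<s_{n+1}(w)-t\}.
\end{aligned}
$$

Then $Y_{n+1}\notin C^t$ if and only if $D(\mathbf Z)\le a$. Moreover,

$$
\text{(S0)}\ \Rightarrow\ \mathbb E\,U(\mathbf Z)\le n\nu,\qquad\quad
\text{(S2)}\ \Rightarrow\ \sum_{j=1}^m\mathbb E\,U(\mathbf Z^{(j)})\le nN\nu.\tag{5}
$$

Write $|\mu|$ for the total mass of a measure, and $\lambda\wedge Q$ for the largest measure dominated by both $\lambda$ and $Q$. If $P,Q$ are probability measures and $\lambda\le P$, then $(\lambda-Q)_+\le(P-Q)_+$. Therefore

$$
|\lambda\wedge Q|\ge|\lambda|-\mathrm d_{\rm TV}(P,Q).\tag{6}
$$

### 4.1 A counting inequality on the circle

All our upper bounds come from the next proposition. We apply it only to the part of the data law that agrees with a law on the circle. The remaining mass is then charged once, through (6), and never enters the square root.

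Let $\widetilde{\mathbf Z}$ be any random sequence of length $N$, indexed modulo $N$. Its *view from $k$* is

$$
V_k=(\widetilde Z_{k+\tau+1},\dots,\widetilde Z_{k+N}).
$$

This sequence has length $n+1$ and ends with $\widetilde Z_k$.

**Proposition 1.** *For $k\in[N]$, let $\mu_k$ be a measure with $\mu_k\le\mathrm{Law}(V_k)$. Suppose that $\mu=\sum_k\mu_k$ gives no mass to $\{w_{n+1}=\star\}$. Then, for every integer $b\ge0$,*

$$
|\mu|\le b+\tau+1+\Gamma\Big(\int\big[(D-b)_++U\big]\,d\mu\Big).
$$

*Proof.* First fix a realization of $\widetilde{\mathbf Z}$. Let $W_k=\{k,\dots,k+\tau\}$ modulo $N$, and let $d_k=s_{n+1}(V_k)$. For $k\notin W_j$, let $R_{kj}$ be the score of $\widetilde Z_k$ after training on the points outside $W_k\cup W_j$. By symmetry of $\mathcal A$, this array can be read in two ways.

- For fixed $j$, the $n$ values $R_{kj}$ are the calibration scores of $V_j$.
- For fixed $k$, write $j=k+r$ with $r\in[n]$. Then $R_{kj}=s_{n+1}(\mathrm M_{r-\tau-1,\tau+1}(V_k))$. Hence $U(V_k)$ counts the indices $j$ with $R_{kj}<d_k-t$.

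Let $F$ be any set of indices of non-dummy points. List it as $j_1,\dots,j_{|F|}$ in nonincreasing order of $d_j$. At least $i-1-\tau$ of the indices $j_1,\dots,j_{i-1}$ lie outside $W_{j_i}$. Each such index $k$ satisfies either $R_{kj_i}\ge d_{j_i}-t$ or

$$
R_{kj_i}<d_{j_i}-t\le d_k-t .
$$

Let $c_i$ count the indices of the second kind. The first reading gives $D(V_{j_i})+c_i\ge i-1-\tau$, and the second gives $\sum_ic_i\le\sum_{k\in F}U(V_k)$. With $x=(|F|-b-\tau-1)_+$, it follows that

$$
\sum_{k\in F}\big[(D(V_k)-b)_++U(V_k)\big]\ \ge\ \sum_{i=1}^{|F|}(i-1-\tau-b)_+=\frac{x(x+1)}2 .
$$

Applying $\Gamma$,

$$
|F|\le b+\tau+1+\Gamma\Big(\sum_{k\in F}\big[(D(V_k)-b)_++U(V_k)\big]\Big).\tag{7}
$$

Now let $h_k\in[0,1]$ be the density of $\mu_k$ with respect to $\mathrm{Law}(V_k)$. Draw $\xi$ uniformly from $(0,1)$, independently of $\widetilde{\mathbf Z}$, and take $F=\{k:\xi<h_k(V_k)\}$. Almost surely $F$ indexes no dummy point. For every measurable $g\ge0$, we have $\mathbb E\sum_{k\in F}g(V_k)=\int g\,d\mu$. Take expectations in (7) and apply Jensen's inequality. ∎

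### 4.2 Proof of Theorem 1

**Part (a).** Let $\widetilde{\mathbf Z}$ be rotation invariant, so that every view has the law $Q$ of $\widetilde{\mathbf Z}_{1:n+1}$. Let $\lambda$ be the law of $\mathbf Z$ restricted to $\{D\le a\}$. Its mass $|\lambda|$ is the miscoverage probability.

Apply Proposition 1 with $b=a$ and $\mu_k=\lambda\wedge Q$ for all $k$. The term $(D-a)_+$ vanishes $\mu$-almost everywhere, and $\int U\,d\mu\le nN\nu$ by (5). With (6), we obtain

$$
N\big(|\lambda|-\mathrm d_{\rm TV}(\mathbf Z,\widetilde{\mathbf Z}_{1:n+1})\big)\le a+\tau+1+\Gamma(nN\nu).
$$

Taking the infimum over $\widetilde{\mathbf Z}$ proves (4). The second bound follows from $a\le\alpha N$ and $\Gamma(nN\nu)\le N\sqrt{2\nu}$.

**Part (b).** Put $B=a+\tau+1<N$. For each integer $0\le x\le N-B$, let $z^x$ be the circular sequence whose $k$-th point has covariate $(x,k)$ and response $0$, for $k\in[N]$. We call $k$ the label of this point. Define

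$$
E_x=\{(k,j)\in[N]^2:\ j>N-B-x,\ \ k>j+\tau+a\}.
$$

An index $j>N-B-x$ occurs in $(N-B+1-j)_+$ pairs, so $|E_x|=x(x+1)/2$.

At the query $(x,k)$, the algorithm predicts $0$ if the set of training labels is the complement of $W_k\cup W_j$ for some $j$ with $(k,j)\in E_x$. Otherwise it predicts $k(t+1)$. This algorithm is symmetric, and its scores equal its predictions.

For fixed $k$, the sets $W_k\cup W_{k+r}$ with $0\le r\le n$ are distinct. Indeed, in cyclic order starting from $k$, the last element of such a set is $k+r+\tau$. So, in the notation of Section 4.1,

$$
d_k=k(t+1),\qquad R_{kj}=d_k\,\mathbf 1\{(k,j)\notin E_x\}.
$$

Consider the view from an index $j>N-B-x$. The inequality $R_{kj}\ge d_j-t$ forces $j+\tau<k\le j+\tau+a$, so this view is miscovered. Thus at least $B+x$ of the $N$ views are miscovered. Exactly $x(x+1)/2$ of the $nN$ pairs of a view and a mask are unstable.

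Let $\bar x=\min\{\Gamma(nN\nu),N-B\}$. Draw $x$ from $\{\lfloor\bar x\rfloor,\lceil\bar x\rceil\}$ with mean $\bar x$, draw $j$ independently and uniformly from $[N]$, and take the view of $z^x$ from $j$. This sequence has embedding coefficient zero. It satisfies (S0) because $\mathbb E[x(x+1)/2]=\Gamma^{-1}(\bar x)\le nN\nu$. Its miscoverage is at least $p_0=(B+\bar x)/N$.

Finally, move mass $\min\{\rho,1-p_0\}$ from the pairs $(x,j)$ with $j\le N-B-x$ to the pair $(0,N)$. The latter view is miscovered and has no unstable mask. The new law therefore satisfies (S0), has embedding coefficient at most $\rho$, and has miscoverage at least $\min\{1,\rho+p_0\}$. Part (a) gives equality.

If $\tau=\rho=0$, randomly permuting the training points makes the sequence exchangeable. This affects neither stability nor coverage. ∎

### 4.3 Proof of Theorem 2

Take $\widetilde{\mathbf Z}=(Z_1,\dots,Z_{n+1},\star,\dots,\star)$, of length $N$. For $j\in[m]$, the view $V_{m+1-j}$ is the second sequence in the definition of $\Psi_j$. Hence

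$$
\mathrm d_{\rm TV}(\mathbf Z^{(j)},V_{m+1-j})=\Psi_j.\tag{8}
$$

Given any events $\mathcal E_1,\dots,\mathcal E_m$, define

$$
\lambda_j=\mathbb P(\mathbf Z^{(j)}\in\cdot\,,\ \mathcal E_j),\qquad \mu_{m+1-j}=\lambda_j\wedge\mathrm{Law}(V_{m+1-j}),
$$

and set $\mu_k=0$ for $k>m$. The last entry of $\mathbf Z^{(j)}$ is not masked, so Proposition 1 applies. Together with (5), (6) and (8), it gives

$$
\sum_{j=1}^m\mathbb P(\mathcal E_j)\le N\psi_\tau+b+\tau+1+\Gamma\Big(nN\nu+\sum_{j=1}^m\mathbb E\big[(D(\mathbf Z^{(j)})-b)_+\mathbf 1_{\mathcal E_j}\big]\Big).\tag{9}
$$

Now take $b=a$, and let $\mathcal E_j$ be the event that the punctured method miscovers when run with $J=j$. On this event $D(\mathbf Z^{(j)})\le\lfloor\alpha m\rfloor\le a$. The miscoverage probability $p$ therefore satisfies

$$
mp\le N\psi_\tau+a+\tau+1+N\sqrt{2\nu}.
$$

Since $Np\le mp+2\tau+1$, the first claim follows. The second follows from (3). ∎

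### 4.4 Proof of Theorem 3

**Step 1: The coverage bound.** Let $p=\mathbb P(Y_{n+1}\notin C^{3t})$ and

$$
\mathcal E_j=\big\{s_{n+1}(\mathbf Z)>\widehat q+3t,\ \ s_{n+1}(\mathbf Z^{(j)})\ge s_{n+1}(\mathbf Z)-t\big\}.
$$

By (S1), $\sum_j\mathbb P(\mathcal E_j)\ge mp-n\nu$.

On $\mathcal E_j$, every index $k$ counted by $D(\mathbf Z^{(j)})$ has $s_k(\mathbf Z^{(j)})>\widehat q+t$. At most $a$ of these indices have $s_k(\mathbf Z)>\widehat q$, and at most $\tau$ exceed $m$. Each remaining index satisfies

$$
s_k(\mathbf Z^{(j)})>s_k(\mathbf Z)+t .
$$

Such an index is unmasked, and it differs from $j$ because $s_j(\mathbf Z^{(j)})=s_j(\mathbf Z)$. So it appears in the sum defining $\kappa$.

With $b=a+\tau$, the sum of expectations in (9) is therefore at most $nN\kappa$. This yields

$$
mp\le n\nu+N\psi_\tau+a+2\tau+1+N\sqrt{2(\nu+\kappa)} .
$$

Use $Np\le mp+2\tau+1$ to conclude.

**Step 2: Bounding $\kappa$ under (S3).** Define

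$$
U'(w)=\#\{l\in\{1-\tau,\dots,n-\tau\}: s_{n+1}(\mathrm M_{l,\tau}(w))>s_{n+1}(w)+t\}\ \in[0,n].
$$

Fix $k\in[m]$ and put $k'=m+1-k$. In the view $V_k$ of Section 4.3, the point $Z_{n+1}$ has position $k'$ and is followed by $\tau$ dummies. Hence $w=\mathrm M_{k'-1,\tau+1}(V_k)$ has test score $s_k(\mathbf Z)$.

If $j\in[m]$ and $k\notin W_j$, write $j=k+r$ modulo $N$ with $r\in[n]$. Then $s_k(\mathbf Z^{(j)})$ is the test score of $\mathrm M_{r-\tau,\tau}(w)$. So the terms of $nN\kappa$ with this value of $k$ sum to at most $\mathbb E\,U'(w)$. By (8),

$$
\mathbb E\,U'(w)\le\mathbb E\,U'(\mathrm M_{k'-1,\tau+1}(\mathbf Z))+n\Psi_{k'} .
$$

Summing over $k$ and applying (S3) gives $nN\kappa\le nN\nu+nN\psi_\tau$. ∎

### 4.5 Proof of Theorem 4

Both counterexamples use Lemma 1 in Appendix A. Let $\mathcal I$ be the family of integer intervals with at most $n+1$ points. The lemma takes site values $\eta_i$ and messages $\Xi_I$, for $I\in\mathcal I$, and builds covariates from which $\Xi_I$ can be read when all of $I$ is observed.

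Given the training covariates and the query, a symmetric algorithm can then identify their *chains*, meaning the maximal runs of consecutive times. It can also read all values and messages inside each chain. We set $Y_i=0$ and use nonnegative predictions, so scores equal predictions. Write $\mathbb T=\mathbb R/\mathbb Z$.

The idea is to hide a fair sign that survives any single cut of the series, but that flips when the two pieces are read in the opposite order.

**Step 1: The process.** Let $\eta_i$ be i.i.d. Bernoulli$(p)$ with $p=(n\tau)^{-1/2}$, and call $i$ a *mark* if $\eta_i=1$. A *block* is a member of $\mathcal I$ whose endpoints are marks. Cutting a block $H$ between two consecutive marks, and dropping the sites between them, gives a *splitting* $(I,I')$ of $H$ into a left block and a right block.

Give each $I\in\mathcal I$ a uniform tag $\theta_I\in\mathbb Z_q$ and an initially empty table $T_I:\mathbb Z_q\to\mathbb T$. For each block $H$, draw $\sigma_H$ uniformly from $\mathbb T$. For each of its splittings $(I,I')$, draw $\xi_{I,I'}$ uniformly from $\mathbb T$, and write

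$$
\xi_{I,I'}+\sigma_H\ \text{ into }T_I(\theta_{I'}),\qquad \xi_{I,I'}\ \text{ into }T_{I'}(\theta_I).
$$

Every entry that is not written exactly once receives a fresh uniform value. All draws are independent. The messages $\Xi_I=(\theta_I,T_I)$ and the marks are jointly stationary.

Let $\mathcal G$ be the event that the members of $\mathcal I$ inside $[-2n,2n+1]$ have distinct tags. Choose $q$ so large that $\mathbb P(\mathcal G^c)\le1/(3n)$. Distinct writes to one table come from distinct partner intervals. So on $\mathcal G$, no entry of a table $T_I$ with $I\subseteq[-n,n+1]$ is written twice.

**Step 2: Mixing.** Let $A=(-\infty,-1]$ and $A'=[1,\infty)$. Let $\Lambda_A$ and $\Lambda_{A'}$ collect the values and messages inside these half-lines. Consider a modified model in which the blocks containing $0$ write nothing. In that model, $\Lambda_A$ and $\Lambda_{A'}$ are functions of disjoint families of independent variables, so they are independent.

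Condition on marks and tags for which $\mathcal G$ holds, and fix a block $H\ni0$. At most one splitting of $H$ has both parts inside $A\cup A'$, namely the one whose cut contains $0$. For this splitting, $(\xi_{I,I'}+\sigma_H,\xi_{I,I'})$ is uniform on $\mathbb T^2$. Every other splitting contributes at most one entry to $(\Lambda_A,\Lambda_{A'})$, and that entry is shifted by its own independent $\xi_{I,I'}$.

The entries contributed by blocks containing $0$ are thus i.i.d. uniform, and independent of all other entries in $(\Lambda_A,\Lambda_{A'})$. The same is true of the fresh values that replace them in the modified model. So the two models give $(\Lambda_A,\Lambda_{A'})$ the same conditional law.

The true law is therefore within $1/(3n)$ of a product law. By the triangle inequality, it is within $1/n$ of the product of its own marginals. Lemma 1 gives $\beta_\infty(1)\le1/n$.

**Step 3: The algorithm.** The *core* of a chain is the interval from its first mark to its last. Let $c=t_1+t_2$, let $\chi(x)=\operatorname{sign}(\sin2\pi x)$, and put

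$$
\varphi(I,I')=\chi\big(T_I(\theta_{I'})-T_{I'}(\theta_I)\big)=-\varphi(I',I).
$$

The algorithm forms the chains of the training set together with the query, and predicts as follows.

- If there is one chain and it has at least two marks, it predicts $c+(t_1+t_2)\varphi(I,I')$, where $(I,I')$ is the leftmost splitting of the core.
- If there are exactly two chains and both have marks, it predicts $c+t_2\varphi(I,I')$, where $I'$ is the core of the query's chain and $I$ is the other core.
- Otherwise it predicts $c$.

Since $np\to\infty$, the interval $[1,n+1]$ has at least two marks with probability tending to one. On this event let $H$ be its core, and let $\varepsilon=\chi(\sigma_H)$, which is a fair sign. On $\mathcal G$, every splitting $(I,I')$ of $H$ has $\varphi(I,I')=\varepsilon$. In particular,

$$
s_{n+1}(\mathbf Z)=c+(t_1+t_2)\varepsilon.\tag{10}
$$

**Step 4: Stability.** We have $\tau p\to0$, $np\to\infty$ and $\tau/n\to0$. So, with probability tending to one, a random mask of length $\tau$ or $\tau+1$ contains no mark and has marks on both sides. The two resulting cores form a splitting of $H$, with the query on the right. On $\mathcal G$ the test score becomes $c+t_2\varepsilon$, which differs from (10) by $t_1$. This proves (S0) and (S1).

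With probability $1-O(\tau/n)$, two independent masks lie in $[2,n]$ and are separated by at least one site. After the first mask there are two chains, so the test score is within $t_2$ of $c$. After the second there are three chains, so it equals $c$. This proves (S2) and (S3).

**Step 5: Miscoverage.** Call $k\in[n]$ *regular* if $\{k+1,\dots,k+\tau\}$ has no mark, while $[1,k]$ and $[k+\tau+1,n]$ both have marks. The expected fraction of irregular indices tends to zero. By Markov's inequality, with probability tending to one there are at most $a$ irregular indices, $n+1$ is not a mark, and $\mathcal G$ holds.

On this event, the two cores used for a regular $k$ form a splitting of $H$, now with the query on the *left*. Antisymmetry of $\varphi$ gives $s_k(\mathbf Z)=c-t_2\varepsilon$. If $\varepsilon=1$, then $\widehat q\le c-t_2$, and (10) gives

$$
s_{n+1}(\mathbf Z)-\widehat q\ge t_1+2t_2>u .
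$$

The miscoverage probability is therefore at least $1/2-o(1)$. ∎

### 4.6 Proof of Theorem 5

**Step 1: The process.** Let $\eta_i$ be i.i.d., taking the values $2,1,0$ with probabilities $\alpha-\delta$, $2\delta$ and $1-\alpha-\delta$. Start with independent uniform messages $\Xi_I=(\ell_I,r_I)\in\mathbb T^2$.

For all integers $e,k$ with $e-n\le k\le e-\tau-2$ and $\eta_k=\eta_e=1$, *link* the intervals

$$
I=[e-n,k],\qquad I'=[k+\tau+1,e-1]
$$

by replacing $\ell_{I'}$ with $r_I$. Each of $I$ and $I'$ determines $(e,k)$, so no coordinate takes part in two links. The construction is stationary, and we apply Lemma 1 to it.

**Step 2: Mixing.** Fix $j\in[m]$, and let $A=[1,j]$ and $A'=[j+\tau+1,n+1]$. Suppose that both intervals of a linked pair lie in $A\cup A'$. Then $[e-n,e-1]\subseteq[1,n+1]$, so $e\in\{n+1,n+2\}$. The set $\{j+1,\dots,j+\tau\}\subseteq[2,n]$ must then lie between $I$ and $I'$, which forces $k=j$.

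Hence, outside the event

$$
\{\eta_j=1\}\cap\big(\{\eta_{n+1}=1\}\cup\{\eta_{n+2}=1\}\big),
$$

the messages inside $A$ and $A'$ are i.i.d. uniform given $\eta$. This event has probability at most $8\delta^2$. Neither side alone contains a linked pair, so each side has exactly the law it would have without links. Lemma 1 now gives $\beta(\tau)\le8\delta^2$.

**Step 3: The algorithm and its stability.** At the query $X_k$, the algorithm predicts $\eta_k$, with one exception. If there are exactly two chains, $I$ containing the query and $I'$ not containing it, and if $r_I=\ell_{I'}$, then it predicts $0$.

Almost surely, this equality holds only when $I$ lies to the left of $I'$. The chain of the test point is always the rightmost one. So the test prediction is $\eta_{n+1}$ whichever training points are deleted. Conditions (S0)–(S3) therefore hold with $\nu=t=0$.

**Step 4: Miscoverage.** Since $\tau+1\le\delta n/2$, Hoeffding's inequality shows that

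$$
\#\{k\in[n]:\eta_k=2\}\le\alpha n-\tau-1\tag{11}
$$

with probability at least $1-e^{-n\delta^2/2}$. This event is independent of $\eta_{n+1}$. Suppose that it holds.

If $\eta_{n+1}=2$, then $D(\mathbf Z)\le a$. If $\eta_{n+1}=1$, then for every $k\le n-\tau-1$ with $\eta_k=1$, the chains $[1,k]$ and $[k+\tau+1,n]$ are linked, so $s_k(\mathbf Z)=0$. Only the indices counted in (11) and the last $\tau+1$ indices can then have positive scores. Again $D(\mathbf Z)\le a$.

The miscoverage probability is thus at least $(\alpha+\delta)(1-e^{-n\delta^2/2})$. Since $\alpha+\delta\le1$, the claim follows. ∎

## 5 Discussion

The square roots in the earlier guarantees have different origins. The square root of the embedding coefficient comes from the analysis, and Theorem 1 replaces that bound by an exact formula. The square root of the mixing coefficient reflects a real weakness of LWO when stability is assumed only at the test point. It disappears after puncturing, or when the calibration scores are stable.

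Three questions remain open. First, the extremal sequence in Theorem 1 is not mixing, and we do not claim that the constants in the losses of Theorems 2 and 3 are optimal. Second, Theorem 5 concerns the finite-horizon coefficient $\beta(\tau)$ used in earlier work. We do not know the worst-case loss of the original method in terms of $\beta_\infty(\tau)$ under (S1)–(S3). Third, our counterexamples use high-dimensional covariates and adversarial algorithms. It would be useful to know whether a standard learner can exhibit either failure.

## Appendix A: A technical lemma and its proof

Recall that $\mathcal I$ consists of the integer intervals with at most $n+1$ points.

**Lemma 1.** *Let $(\eta_i)_{i\in\mathbb Z}$ be real random variables, and let $(\Xi_I)_{I\in\mathcal I}$ take values in a compact metrizable abelian group. Suppose that their joint law is shift invariant. For an interval $A$, write*

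$$
\Lambda_A=\big((\eta_i)_{i\in A},\ (\Xi_I)_{I\in\mathcal I,\,I\subseteq A}\big).
$$

*There is a stationary process $(X_i)$ with the following properties.*

1. *For every finite $S\subset\mathbb Z$, a fixed measurable rule applied to the unordered set $\{X_i:i\in S\}$ almost surely identifies its chains, orders each chain, and recovers $\Lambda_A$ for each chain $A$, indexed from the left endpoint of $A$.*
2. *If $A$ and $A'$ are intervals, possibly infinite, separated by at least one site, then $\beta(X_A;X_{A'})\le\beta(\Lambda_A;\Lambda_{A'})$.*

*Proof.* Given all values and messages, independently for each $I\in\mathcal I$, draw shares $(\zeta_{I,i})_{i\in I}$ uniformly subject to $\sum_{i\in I}\zeta_{I,i}=\Xi_I$. Any proper subfamily of the shares of $I$ is i.i.d. Haar distributed, whatever the value of $\Xi_I$.

Let $(\omega_i)$ be i.i.d. uniform on $[0,1]$, independent of everything else. Set

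$$
X_i=\Big(\omega_{i-1},\ \omega_i,\ \eta_i,\ \big(\zeta_{[i-u,i+v],\,i}\big)_{u,v\ge0,\ u+v\le n}\Big).
$$

This process is stationary. Almost surely the $\omega_i$ are distinct, so the second coordinate of $X_i$ equals the first coordinate of $X_j$ exactly when $j=i+1$. This identifies and orders the chains. Summing shares then recovers every message inside a chain, which proves property 1.

For property 2, note that $X_A$ and $X_{A'}$ involve disjoint sets of the $\omega_i$. An interval contained in neither $A$ nor $A'$ has a site outside $A\cup A'$. Its shares in $A\cup A'$ are therefore independent Haar noise. It follows that $(X_A,X_{A'})$ is obtained from $(\Lambda_A,\Lambda_{A'})$ by applying a Markov kernel to each coordinate independently. The data processing inequality for total variation completes the proof. ∎
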